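\documentclass[a4paper,12pt,abstract=true]{scrartcl}
\usepackage[english]{babel}
\usepackage{amsmath,amssymb,amsthm}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\NN}{\mathbb{N}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\FF}{\mathbb{F}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\QQ}{\mathbb{Q}}

\begin{document}
\title{An elementary proof of Kr\"atschmer's nonasymptotic error estimate for
the sample average approximation method}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Kr\"atschmer has given an explicit exponential bound for the error in the
optimal value of the Sample Average Approximation. It requires a square
integrable envelope and a finite uniform entropy integral, but no continuity of
the goal function. His proof combines a truncation, an entropy bound for the
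expected error, and Talagrand's concentration inequality. We show that the
argument behind the entropy bound suffices on its own, if it is carried out
conditionally on the event whose probability is to be estimated. The resulting
proof is short and quotes no result on empirical processes. It gives the theorem
with its original constants, removes a restriction on the sample size, and
improves the exponential term to a subgaussian one.
\end{abstract}

\textbf{keywords:} Stochastic program, Sample Average Approximation, deviation
probabilities, covering numbers, symmetrization, chaining.

\section{Introduction}
Our starting point is a risk neutral stochastic program
\begin{equation}\label{program}
\inf_{\theta\in\Theta}\EE\big[G(\theta,Z)\big]
\end{equation}
with a nonvoid compact parameter set $\Theta\subseteq\RR^m$, a goal function
$G:\Theta\times\RR^d\to\RR$, and a random vector $Z$ whose law $\PP^Z$ is
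accessible only by sampling. Given independent copies $Z_1,Z_2,\ldots$ of $Z$ on
a complete probability space $(\Omega,\mathcal F,\PP)$, the \emph{Sample Average
Approximation} (SAA, see \cite{SDR}) solves instead
\begin{equation}\label{SAA}
\inf_{\theta\in\Theta}\frac1n\sum_{j=1}^nG(\theta,Z_j)\qquad(n\in\NN).
\end{equation}
We are concerned with the tail probabilities, for fixed $n$, of the error
\[
e_n:=\Big|\inf_{\theta\in\Theta}\frac1n\sum_{j=1}^nG(\theta,Z_j)
-\inf_{\theta\in\Theta}\EE\big[G(\theta,Z_1)\big]\Big|.
\]

Estimates of these probabilities are given in \cite{GJN} for convex goal
functions with light tails, and in \cite{OT} for H\"older continuous ones with
heavy tails. Kr\"atschmer \cite[Theorem 2.2]{K} found an explicit bound which
dispenses with regularity in $\theta$ and asks for a finite uniform entropy
integral instead. This is the main theorem of \cite{K}, from which the estimates
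for risk averse programs in that paper are deduced. Asymptotic and mean rates for
discontinuous goal functions have been studied recently in \cite{NWG}.

The proof in \cite{K} truncates $G$ at a level depending on $n$, and controls the
bias and the covering numbers of the truncated class. It then invokes two
theorems on empirical processes. The first bounds the expected supremum by the
entropy integral \cite[Remark 3.5.5]{GN}, and rests on symmetrization and
chaining. The second, much deeper, is Talagrand's inequality in the form due to
Bousquet \cite{B}. Truncation may be avoided by means of Panchenko's
self-normalized inequality \cite[Theorem 1]{P}, and self-normalization is also
the method of \cite{OT}. That route still needs the bound for the expectation.
On top of it come the two ingredients of Panchenko's inequality, namely
Talagrand's convex distance inequality on the discrete cube and a lemma comparing
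tails.

\medskip
Our purpose is to prove Kr\"atschmer's theorem with no more effort than the bound
for the expectation takes. Let $A$ be the event that the uniform deviation
between the objectives in \eqref{program} and \eqref{SAA} is at least
$\varepsilon$, while the empirical second moment of the envelope is at most twice
its mean. Given $A$, the expected deviation is at least $\varepsilon$. On the
other hand, symmetrization and chaining work under $\PP(\cdot\mid A)$ just as
they do under $\PP$. The covering numbers get divided by $\PP(A)$, and the
envelope enters only through its conditional second moment, which is bounded by
the definition of $A$. It remains to solve for $\PP(A)$.

The individual devices are known. Chaining with covering numbers goes back to
Dudley \cite{D}, and its combination with symmetrization under uniform entropy
conditions to Pollard \cite{Pol}. The idea of obtaining tail bounds by chaining
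expectations restricted to an arbitrary event is taken from Ledoux and Talagrand
\cite[Section 11.1]{LT} and Massart \cite[Chapters 2 and 6]{M}. There the
exponential tails come from exponential integrability of the increments, which we
do not have. In its place we use an exponential moment with a random quadratic
correction, familiar from self-normalized sums \cite{dlP}. Averaging a random
variance term over the ghost sample is an idea of Panchenko \cite{P}, who also
points out that chaining can deliver tail estimates. A change of measure is
combined with a ghost sample and chaining in \cite{AB}. Finally, Portier
\cite{Por} has recently derived deviation inequalities from symmetrization and
Jensen's inequality, without chaining, for VC-classes of sets and bounded
VC-subgraph classes. Our contribution is the arrangement of these devices into a
short proof of the full theorem.

\medskip
Section \ref{results} fixes the assumptions and states the conditional estimate
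and the deviation bounds. Both proofs are given in Section \ref{proofs}.

\section{Error estimates for risk neutral programs}\label{results}
We work under the assumptions of \cite{K}.
\begin{itemize}
\item[(A 1)] All members of $\FF^\Theta:=\{G(\theta,\cdot)\mid\theta\in\Theta\}$
are Borel measurable.
\item[(A 2)] The class $\FF^\Theta$ has a $\PP^Z$-integrable envelope
$\xi:\RR^d\to\,]0,\infty[$, that is, $|h|\le\xi$ for all $h\in\FF^\Theta$.
\item[(A 3)] For some at most countable set $\overline\Theta\subseteq\Theta$ and
some $(\PP^Z)^n$-null sets $\mathcal N_n$,
\[
\inf_{\vartheta\in\overline\Theta}
\big|\EE[G(\vartheta,Z_1)]-\EE[G(\theta,Z_1)]\big|
=\inf_{\vartheta\in\overline\Theta}\max_{j\le n}
\big|G(\vartheta,z_j)-G(\theta,z_j)\big|=0
\]
whenever $n\in\NN$, $\theta\in\Theta$ and $(z_1,\ldots,z_n)\notin\mathcal N_n$.
\end{itemize}
By (A 3), the infimum in \eqref{program}, and almost surely the one in
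\eqref{SAA}, may be taken over $\overline\Theta$. So $e_n$ is a random variable.
Since the infima of two bounded functions differ by at most their uniform
distance, we get
\begin{equation}\label{reduction}
e_n\le\Delta_n:=\sup_{\theta\in\overline\Theta}
\Big|\frac1n\sum_{j=1}^nG(\theta,Z_j)-\EE\big[G(\theta,Z_1)\big]\Big|
\qquad\PP\text{-a.s.}
\end{equation}

The size of $\FF^\Theta$ is measured by covering numbers. For a probability
measure $\QQ$ on $\RR^d$, let $\|\cdot\|_{\QQ,2}$ be the seminorm of $L^2(\QQ)$.
Let $N(r,\FF^\Theta,L^2(\QQ))\in\NN\cup\{\infty\}$ be the least number of closed
$\|\cdot\|_{\QQ,2}$-balls of radius $r$, centered in $\FF^\Theta$, which cover
$\FF^\Theta$. With $\QQ$ running through all finitely supported probability
measures, put
\[
\overline N(\eta):=\sup_{\QQ}N\big(\eta\|\xi\|_{\QQ,2},\FF^\Theta,L^2(\QQ)\big),
\qquad
J(\FF^\Theta,\xi,\delta):=\int_0^\delta\sqrt{\ln\big(2\overline N(\eta)\big)}\,d\eta.
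\]
The function $\overline N$ is nonincreasing. Hence, if the integral is finite for
one $\delta>0$, it is finite for all $\delta>0$, and $\overline N$ is finite on
$]0,\infty[$. We abbreviate
\[
J:=J(\FF^\Theta,\xi,1/4),\qquad\sigma:=\|\xi\|_{\PP^Z,2},\qquad
\hat\sigma_n^2:=\frac1n\sum_{j=1}^n\xi(Z_j)^2 .
\]

We begin with the expected error, which we estimate conditionally on an event.
For $\PP(A)>0$ we write $\EE_A[X]:=\EE[X\mathbf 1_A]/\PP(A)$.

\begin{theorem}\label{conditional}
Assume (A 1) -- (A 3), and let $\sigma$ and $J(\FF^\Theta,\xi,1/2)$ be finite.
For every $n\in\NN$, and every event $A$ of positive probability which is
measurable w.r.t.\ $(Z_1,\ldots,Z_n)$,
\[
\sqrt n\;\EE_A[\Delta_n]\le\sqrt{\sigma^2+\EE_A[\hat\sigma_n^2]}\;
\Big(16\,J+4\sqrt{\ln\big(1/\PP(A)\big)}\Big).
\]
\end{theorem}
We prove this in Subsection \ref{proof1}. To state the bounds for the deviation
probabilities, let
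\[
B_n^\xi:=\big\{\hat\sigma_n^2\le2\sigma^2\big\},\qquad
\mathfrak f_n(t):=\frac{3\sqrt n\,\ln\big(1+t/(5t+17)\big)}{2(\sqrt{2n}+1)}
\vee\frac{t}{5t+28}\quad(t>0).
\]

\begin{theorem}\label{main}
Assume (A 1) -- (A 3), and let $\sigma$ and $J(\FF^\Theta,\xi,1/2)$ be finite.
For all $n\in\NN$ and $\varepsilon>0$ we have
$\PP(e_n\ge\varepsilon)\le\PP(\Delta_n\ge\varepsilon)$, and the latter
probability obeys the following bounds.
\begin{itemize}
\item[1)] If $\varepsilon\ge16\sqrt3\,\sigma J/\sqrt n$, then
\[
\PP(\Delta_n\ge\varepsilon)\le
\exp\left(-\frac1{48}\Big(\frac{\sqrt n\,\varepsilon}{\sigma}-16\sqrt3\,J\Big)^2\right)
+\PP\big(\Omega\setminus B_n^\xi\big).
\]
\item[2)] If $t>0$ and
$\varepsilon>\eta_{t,n}:=\sigma\big[1+32\sqrt2\,(1+t)J\big]/\sqrt n$, then
\[
\PP(\Delta_n\ge\varepsilon)\le
\exp\left(\frac{-t\sqrt n\,\varepsilon}{8(t+1)\sigma}\cdot\mathfrak f_n(t)\right)
+\PP\big(\Omega\setminus B_n^\xi\big).
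\]
\end{itemize}
\end{theorem}
The deduction from Theorem \ref{conditional} is in Subsection \ref{proof2}.

\begin{remark}
Statement 2) is \cite[Theorem 2.2]{K}, where $n\ge\sigma^2/2$ is required in
addition. Statement 1) is stronger, its exponent being quadratic in
$\varepsilon$. Apart from the constants, a bound of the form 1) also follows from
\cite[Theorem 1]{P} together with \cite[Remark 3.5.5]{GN}, so we do not claim the
subgaussian form as new.
\end{remark}

\begin{remark}
The other error estimates of \cite{K} relate to the above as follows.
\begin{itemize}
\item[1)] Taking $A=\Omega$ in Theorem \ref{conditional} gives
$\EE[e_n]\le\EE[\Delta_n]\le16\sqrt2\,\sigma J/\sqrt n$. As
$J\le J(\FF^\Theta,\xi,1/2)$, this contains \cite[Theorem 2.1]{K}. By Markov's
inequality, the sequence $(\sqrt n\,e_n)_{n\in\NN}$ is then uniformly tight,
which is \cite[Theorem 2.5]{K}.
\item[2)] The deviation bounds under mean upper semideviations and under
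divergence risk measures, i.e.\ the first statements of
\cite[Theorems 3.5 and 4.6]{K}, are obtained there by applying the risk neutral
bound to auxiliary goal functions. These reductions use only the statement of
that bound, and we do not repeat them.
\end{itemize}
\end{remark}

\section{Proofs}\label{proofs}

\subsection{Proof of Theorem \ref{conditional}}\label{proof1}
By monotone convergence we may assume that the supremum defining $\Delta_n$ runs
over a finite nonvoid set $H\subseteq\FF^\Theta$ of functions.

\medskip\noindent
\emph{The ghost sample.} Enlarging the probability space, take an independent
copy $(Z_1',\ldots,Z_n')$ of $(Z_1,\ldots,Z_n)$. For $g:\RR^d\to\RR$ put
\[
D(g):=\frac1{\sqrt n}\sum_{j=1}^n\big(g(Z_j)-g(Z_j')\big),\qquad
\|g\|^2:=\frac1n\sum_{j=1}^n\big(g(Z_j)^2+g(Z_j')^2\big).
\]
Thus $\|\cdot\|=\sqrt2\,\|\cdot\|_{\QQ,2}$, where $\QQ$ is the empirical measure
of all $2n$ points. The event $A$ depends on the first sample only. Integrating
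out the second sample, we therefore obtain
\begin{equation}\label{ghost}
\sqrt n\;\EE_A[\Delta_n]\le\EE_A\Big[\max_{h\in H}|D(h)|\Big],\qquad
v:=\EE_A\big[\|\xi\|^2\big]=\sigma^2+\EE_A[\hat\sigma_n^2]\in\,]0,\infty[,
\end{equation}
the inequality being Jensen's.

\medskip\noindent
\emph{The chain.} For $k\ge1$, the set $H$ is covered by at most
$N_k:=\overline N(2^{-k-1})$ balls of $\|\cdot\|$-radius $2^{-k-1}\|\xi\|$.
Picking one member of $H$ from each ball which meets $H$, we find a map
$\pi_k:H\to H$ such that
\begin{equation}\label{net}
\pi_k\text{ takes at most }N_k\text{ values},\qquad
\|h-\pi_k(h)\|\le2^{-k}\|\xi\|\quad(h\in H).
\end{equation}
To be definite, let $\pi_k$ be the first map with these properties in a fixed
list of the finitely many maps $H\to H$. Then $\pi_k$ is a measurable function of
the numbers $\|\xi\|$ and $\|h-h'\|$ $(h,h'\in H)$. With $\pi_0:\equiv0$, the
inequality in \eqref{net} holds for $k=0$ too, by (A 2). For $k\ge1$ define
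\[
L_k:=\big\{2^{k-1}\big(h-\pi_{k-1}(h)\big)\mid h\in\pi_k(H)\big\},\qquad
M_k:=\max_{g\in L_k}|D(g)|.
\]
The set $L_k$ has at most $N_k$ members $g$, and each satisfies
$\|g\|\le\|\xi\|$. In particular $M_k\le\sqrt{2n}\,\|\xi\|$ is integrable. By
linearity of $D$,
\[
\max_{h\in\pi_k(H)}|D(h)|\le\max_{h\in\pi_{k-1}(H)}|D(h)|+2^{1-k}M_k .
\]
Since $H$ is finite, at each sample point \eqref{net} forces $\|h-\pi_k(h)\|=0$,
and so $D(h)=D(\pi_k(h))$, for all $h\in H$ once $k$ is large. Hence
\begin{equation}\label{chain}
\max_{h\in H}|D(h)|\le\sum_{k=1}^\infty2^{1-k}M_k .
\end{equation}

\medskip\noindent
\emph{One level of the chain.} Exchanging $Z_j$ and $Z_j'$ changes the sign of
the $j$-th summand of $D$. It preserves the joint law of the two samples, the
seminorm $\|\cdot\|$, and hence $L_k$. Averaging over the $2^n$ combinations of
such exchanges, we get for every $\lambda\in\RR$
\[
\EE\Big[e^{-\lambda^2\|\xi\|^2}\sum_{g\in L_k}e^{\lambda D(g)}\Big]
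=\EE\Big[e^{-\lambda^2\|\xi\|^2}\sum_{g\in L_k}\prod_{j=1}^n
\cosh\frac{\lambda g(Z_j)-\lambda g(Z_j')}{\sqrt n}\Big]\le N_k .
\]
Indeed, $\cosh(a-b)\le e^{(a-b)^2/2}\le e^{a^2+b^2}$, so each product is at most
$e^{\lambda^2\|g\|^2}\le e^{\lambda^2\|\xi\|^2}$. Adding the estimates for
$\lambda$ and $-\lambda$ gives
$\EE[\exp(\lambda M_k-\lambda^2\|\xi\|^2)]\le2N_k$. By Jensen's inequality,
\[
\exp\big(\lambda\,\EE_A[M_k]-\lambda^2v\big)
\le\EE_A\big[\exp\big(\lambda M_k-\lambda^2\|\xi\|^2\big)\big]
\le\frac{2N_k}{\PP(A)} .
\]
The choice $\lambda=\EE_A[M_k]/(2v)$ yields
\begin{equation}\label{level}
\EE_A[M_k]\le2\sqrt{v\,\ln\big(2N_k/\PP(A)\big)}
\le2\sqrt v\,\Big(\sqrt{\ln(2N_k)}+\sqrt{\ln\big(1/\PP(A)\big)}\Big).
\end{equation}

\medskip\noindent
\emph{Summation.} We have $\sum_{k\ge1}2^{2-k}=4$ and, because $\overline N$ is
nonincreasing,
\[
\sum_{k=1}^\infty2^{2-k}\sqrt{\ln(2N_k)}
\le16\sum_{k=1}^\infty\int_{2^{-k-2}}^{2^{-k-1}}
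\sqrt{\ln\big(2\overline N(\eta)\big)}\,d\eta=16\,J .
\]
So the theorem follows by inserting \eqref{chain} and \eqref{level} into
\eqref{ghost}.\hfill$\Box$

\subsection{Proof of Theorem \ref{main}}\label{proof2}
The inequality $\PP(e_n\ge\varepsilon)\le\PP(\Delta_n\ge\varepsilon)$ holds by
\eqref{reduction}. Put $x:=\sqrt n\,\varepsilon/\sigma$ and
\[
A:=\{\Delta_n\ge\varepsilon\}\cap B_n^\xi .
\]
It suffices to bound $\PP(A)$ by the exponential terms, and we may assume
$\PP(A)>0$. On $A$ we have $\Delta_n\ge\varepsilon$ and
$\hat\sigma_n^2\le2\sigma^2$. Hence Theorem \ref{conditional} gives
\[
x\le16\sqrt3\,J+\sqrt{48\,\ln\big(1/\PP(A)\big)} .
\]
Solving for $\PP(A)$ proves 1).

For 2) we only have to compare exponents. Let $\tau:=t/(t+1)$. The hypothesis
implies $x>32\sqrt2\,(1+t)J$. Thus $16\sqrt3\,J<x/(1+t)$, which means
$x-16\sqrt3\,J>\tau x$, and so 1) applies. It also gives $x>3/2$, since
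$J\ge\sqrt{\ln2}/4$. Finally, $\ln(1+y)\le y$ shows that
$\mathfrak f_n(t)\le\frac{3}{2\sqrt2}\cdot\frac{t}{5t+17}\le\tau/4$. Altogether
\[
\frac{(x-16\sqrt3\,J)^2}{48}\ge\frac{\tau^2x^2}{48}\ge\frac{\tau^2x}{32}
\ge\frac{\tau x}{8}\,\mathfrak f_n(t)
=\frac{t\sqrt n\,\varepsilon}{8(t+1)\sigma}\,\mathfrak f_n(t),
\]
and 2) follows from 1).\hfill$\Box$

\begin{thebibliography}{99}
\bibitem{AB} J.-Y. Audibert and O. Bousquet, \emph{Combining PAC-Bayesian and
generic chaining bounds}, J. Mach. Learn. Res. 8 (2007), 863--889.

\bibitem{B} O. Bousquet, \emph{A Bennett concentration inequality and its
application to suprema of empirical processes}, C. R. Math. Acad. Sci. Paris 334
(2002), 495--500.

\bibitem{dlP} V. H. de la Pe\~na, \emph{A general class of exponential
inequalities for martingales and ratios}, Ann. Probab. 27 (1999), 537--564.

\bibitem{D} R. M. Dudley, \emph{The sizes of compact subsets of Hilbert space and
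continuity of Gaussian processes}, J. Funct. Anal. 1 (1967), 290--330.

\bibitem{GN} E. Gin\'e and R. Nickl, \emph{Mathematical Foundations of
Infinite-Dimensional Statistical Models}, Cambridge University Press, 2016.

\bibitem{GJN} V. Guigues, A. Juditsky and A. Nemirovski, \emph{Non-asymptotic
confidence bounds for the optimal value of a stochastic program}, Optim. Methods
Softw. 32 (2017), 1033--1058.

\bibitem{K} V. Kr\"atschmer, \emph{Nonasymptotic upper estimates for errors of
the sample average approximation method to solve risk averse stochastic
programs}, SIAM J. Optim. 34 (2024). Theorem numbers refer to arXiv:2301.05539.

\bibitem{LT} M. Ledoux and M. Talagrand, \emph{Probability in Banach Spaces},
Springer, 1991.

\bibitem{M} P. Massart, \emph{Concentration Inequalities and Model Selection},
Lecture Notes in Mathematics 1896, Springer, 2007.

\bibitem{NWG} H. D. Nguyen, J. Westerhout and X. Guo, \emph{On rates of
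convergence for sample average approximations without smoothness},
arXiv:2604.25153, 2026.

\bibitem{OT} R. I. Oliveira and P. Thompson, \emph{Sample average approximation
with heavier tails I: non-asymptotic bounds with weak assumptions and stochastic
constraints}, Math. Program. 199 (2023); arXiv:1705.00822.

\bibitem{P} D. Panchenko, \emph{Symmetrization approach to concentration
inequalities for empirical processes}, Ann. Probab. 31 (2003), 2068--2081.

\bibitem{Pol} D. Pollard, \emph{A central limit theorem for empirical processes},
J. Austral. Math. Soc. Ser. A 33 (1982), 235--248.

\bibitem{Por} F. Portier, \emph{A uniform relative deviation inequality for
VC-subgraph classes}, arXiv:2607.11719, 2026.

\bibitem{SDR} A. Shapiro, D. Dentcheva and A. Ruszczy\'nski, \emph{Lectures on
Stochastic Programming: Modeling and Theory}, SIAM, 2009.
\end{thebibliography}

\end{document}
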